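# Universality of robust lot-sizing problems under budgeted yield uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

When an uncertain fraction of each lot is usable, a robust plan must hedge against an error that depends on its own lot sizes. For one uncapacitated item with stationary yield, Metzker et al. (2022) gave a closed-form policy and a dynamic program under box uncertainty, and left the budgeted case to a solver. We show that the budgeted problem can express every system of linear inequalities with a bounded, nonempty solution set.

Fix holding and backorder costs $0<h<b$, a nominal yield, and a budget $\Gamma_t=t/q$ or $\lfloor t/q\rfloor$ with integer $q\ge2$. Every nonempty rational polytope is then affinely isomorphic to the set of optimal plans of a polynomial-size instance with no setup or production costs. All costs and yield parameters of this instance are stationary. Its yield deviation is small and is chosen by the construction. Under the budget $\lfloor t/q\rfloor$, adding a stationary setup cost makes the problem strongly NP-hard.

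When costs and deviations vary freely over the $T$ periods, the problem is NP-hard to approximate within $T^{1-\varepsilon}$, whereas a factor $T$ is attainable. Exact linear descriptions of its convex hull can then require $2^{\Omega(T/\log T)}$ inequalities.

*Keywords:* Lot-sizing, Yield uncertainty, Robust optimization, Universality, Computational complexity

## 1. Introduction

In electronics, agriculture and remanufacturing, the usable output of a lot is known only after production (Yano & Lee, 1995). A robust plan protects against every yield in an uncertainty set. The box set allows all lots to deviate at once. The budgeted set of Bertsimas & Sim (2004) limits the total deviation and is less conservative.

Under demand uncertainty, a budget does not change the nature of the planning problem. The model of Bertsimas & Thiele (2006) is a nominal problem with modified demands, so the classical policies and algorithms apply. Metzker et al. (2022) sought a similar theory for yield uncertainty. Under the box set with stationary data and no setup or production costs, they obtained the policy

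$$X_t=\frac{d_t}{\bar\rho+\hat\rho\,\frac{h-b}{h+b}},$$

where $\bar\rho$ is the nominal yield and $\hat\rho$ its maximum deviation. They also proposed a dynamic program over regeneration intervals for the case with setups. An example with $h=1$, $b=10$ and $\Gamma_t=t/2$ showed them that the policy fails under a budget. They left open whether another structure replaces it.

This paper shows that, in general, none does. It has three contributions.

First, we prove that the stationary problem is universal (Theorem 3.3). With the costs, nominal yield and budget of that example, and a suitably small deviation, the demand sequence can make the set of optimal plans a copy of any nonempty rational polytope. A general rule for optimal plans would therefore be a rule for solving arbitrary linear feasibility problems.

Second, under the budget $\lfloor t/q\rfloor$, the problem with setups is strongly NP-hard even when all costs and yield parameters are stationary (Corollary 4.1). The deviation and the setup cost are part of the input here. Hence no polynomial dynamic program solves the budgeted problem unless P = NP.

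Third, with time-varying costs and deviations, we encode fixed-charge linear programs with only linear growth in size (Theorem 3.4). This determines the approximability of the general model up to a factor $T^{\varepsilon}$ (Theorem 4.2) and rules out compact convex hull formulations (Corollary 4.4). The inapproximability instances use large penalties and periods in which surplus is far more expensive than shortage. Proposition 4.3 gives a constant factor when such periods are absent, the budget is proportional and deviations are moderate.

Section 2 reviews related work. Section 3 states the problem and gives the constructions. Section 4 derives their consequences, and Section 5 concludes.

## 2. Literature Review

The uncapacitated lot-sizing problem with backorders is solved by dynamic programming (Zangwill, 1969) and has compact convex hull formulations (Pochet & Wolsey, 1988). Its robust versions either take the worst case separately in each period (Bertsimas & Thiele, 2006) or use one scenario for the whole horizon (Bienstock & Özbay, 2008). Hardness results are known for budgeted cumulative demand (Guillaume et al., 2020) and for budgeted lead times (Guillaume et al., 2026). Those results concern different uncertain parameters and do not apply to the present model.

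For yield uncertainty, Chu et al. (2019) relate a budgeted procurement model to a nominal problem with modified demand. Identity (2) below has this form too, but the modification depends on the plan. The closest work is Metzker et al. (2022), whose model we study. Later work considers distributionally robust plans (Metzker et al., 2024). To our knowledge, the complexity of the static budgeted model has not been determined in the published literature.

Universality theorems are known for two-commodity flows (Itai, 1978) and three-way transportation polytopes (De Loera & Onn, 2006). From them we take the idea of reducing a linear system to sums and equalities between copies of variables. In those problems the network or table provides the wiring. Here there is only one item on a line of periods, and the wiring comes from the order in which the worst case selects lots.

The approximation bound also needs the hardness of finding sparse solutions of linear systems, a problem studied by Amaldi & Kann (1998). Near-linear gaps for low-weight codewords have recently appeared (arXiv:2612.12869). Appendix B proves the version we need, and we claim no priority for it. It uses the local tables of Sherali & Adams (1990), the expanders of Guruswami et al. (2009), and the idea of Umans (1999) of creating gaps with such graphs.

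## 3. Problem statement and proposed constructions

### 3.1. The robust model

Period $t\in\{1,\dots,T\}$ has a demand $d_t\ge0$ and nonnegative setup, production, holding and backorder costs $s_t,v_t,h_t,b_t$. Its yield lies in $[\bar\rho_t-\hat\rho_t,\bar\rho_t+\hat\rho_t]\subset(0,1]$. A *plan* is a vector $X\ge0$ of lot sizes. A *scenario* for period $t$ is a vector $z\in[0,1]^t$, padded with zeros, with $\sum_\tau z_\tau\le\Gamma_t$. Define

$$D_t=\sum_{\tau\le t}d_\tau,\qquad S_t=\sum_{\tau\le t}\bar\rho_\tau X_\tau,\qquad N_t=\max_{z}\sum_{\tau\le t}z_\tau\hat\rho_\tau X_\tau ,$$

where the maximum is over these scenarios. The problem is to minimize

$$\sum_{t}\big(s_t\mathbf 1[X_t>0]+v_tX_t+H_t\big),\qquad H_t=\max\{h_t(S_t+N_t-D_t),\ b_t(D_t-S_t+N_t)\}.\tag{1}$$

This is model (4)–(6) of Metzker et al. (2022). Their setup constraints include the bound $X_t\le M_t=D_T/\min_{\tau\le t}(\bar\rho_\tau-\hat\rho_\tau)$. The optimal plans built below all satisfy it, because they have $D_T\ge S_T-N_T$.

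For a fixed rational $\gamma\in(0,1)$, we call $\Gamma_t=\gamma t$ the *proportional* budget and $\Gamma_t=\lfloor\gamma t\rfloor$ the *rounded* budget.

### 3.2. A standard form for polytopes

**Definition 3.1 (Standard system).** A standard system is a nonempty polytope $\mathcal P=\{x\in\mathbb R^p_{\ge0}:Ax=a\}$ with $A\in\{0,1\}^{m\times p}$, rational $a$ and $p\ge6$. Its variables are split into pairs $\{j,j'\}$, and its rows include the *pairing equations* $x_j+x_{j'}=1$. We write $\nu$ for the number of ones in $A$.

In particular, $\mathcal P\subseteq[0,1]^p$ and $0\le a_i\le p$.

**Proposition 3.1.** *Every nonempty rational polytope, given by inequalities, is affinely isomorphic to a standard system computable in polynomial time.*

*Proof.* Translate the polytope into the nonnegative orthant, add slack variables and clear denominators. For each variable $x=x^{(0)}$, introduce $x^{(l)}=2^lx$ through the equations $\tilde x^{(l)}=x^{(l)}$ and $x^{(l+1)}=x^{(l)}+\tilde x^{(l)}$. Expanding the coefficients in binary leaves only coefficients $0$ and $\pm1$. Scale all variables into $[0,1]$, add their complements $x'=1-x$, and replace each term $-x$ by $x'-1$. Add pairs with $x=0$ if $p<6$. Each step is an affine bijection of polynomial size. □

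### 3.3. Structure of the optimal plans for the stationary problem

Let $0<h<b$, $\bar\rho$ and $\hat\rho$ be stationary, and put

$$\kappa=\frac{b-h}{b+h},\qquad \omega_0=\frac{2hb}{h+b},\qquad \omega(\sigma)=\omega_0-\kappa\sigma,\qquad r=\frac{\hat\rho}{\bar\rho}.$$

Since $\omega(h)=h$ and $\omega(-b)=b$, we have $\omega(\sigma)\in[h,b]$ on $[-b,h]$, and

$$H_t=\omega_0N_t+\max\{hG_t,-bG_t\},\qquad\text{where } G_t=S_t-\kappa N_t-D_t.\tag{2}$$

**Proposition 3.2.** *Suppose that multipliers $\sigma_t\in[-b,h]$ and scenarios $z^t$ satisfy*

$$\sum_{t\ge\tau}\sigma_t+r\sum_{t\ge\tau}\omega(\sigma_t)z^t_\tau=0\qquad(\tau=1,\dots,T).\tag{3}$$

*Put $C_0=-\sum_t\sigma_tD_t$ and $\epsilon_t=N_t-\hat\rho\langle z^t,X\rangle$. Then every plan satisfies*

$$\sum_tH_t-C_0=\sum_t\omega(\sigma_t)\epsilon_t+\sum_t\big(\max\{hG_t,-bG_t\}-\sigma_tG_t\big),\tag{4}$$

*and every term on the right is nonnegative.*

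*Proof.* We have $\omega_0N_t+\sigma_tG_t=\sigma_t(S_t-D_t)+\omega(\sigma_t)(\hat\rho\langle z^t,X\rangle+\epsilon_t)$. Sum over $t$. The coefficient of each $X_\tau$ vanishes by (3), and (2) gives (4). Nonnegativity follows from the definition of $N_t$ and from $\sigma_t\in[-b,h]$. □

A plan of cost $C_0$ thus obeys two kinds of equations. If $-b<\sigma_t<h$, then $G_t=0$, which fixes a sum of lots that are consecutive *in time*. If two lots have fractional weights in $z^t$, then they are equal, since otherwise shifting weight would increase $\langle z^t,X\rangle$. This links lots that are consecutive *in size*. The construction below combines the two orders.

### 3.4. Universality of the stationary problem

**Theorem 3.3.** *Fix rationals $0<h<b$ and $0<\bar\rho<1$, an integer $q\ge2$, and the budget $t/q$ or $\lfloor t/q\rfloor$. Given a standard system $\mathcal P$, one can construct in polynomial time a horizon $T=O(mp)$, a stationary deviation $\hat\rho=\Theta(1/m)$ and demands $d_t\ge0$ with the following properties.*

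*(a) With $s_t=v_t=0$, the optimal plans are exactly the plans $X(x)$, $x\in\mathcal P$, for an injective affine map $X(\cdot)$.*

*(b) Under the rounded budget, one may also prescribe a set $J\subseteq\{1,\dots,p\}$. For each $j\in J$, two periods then have $X_t(x)=x_j$, and every other lot is at least $1$.*

Under the proportional budget we take $J=\emptyset$. Multiplying all costs by a constant, we assume that $h$ and $b$ are integers with $h\ge3$.

#### 3.4.1. The construction

**Sites and walks.** Put $u_j=b+j(3b-h)$ for $0\le j\le p$, and $K=u_p+h$. The integers $1,\dots,K$ are the *sites*. For $j\ge1$, the site $u_j+h$ is the *data site* of variable $j$. All other sites are *fixed*. Two routes with steps $+h$ and $-b$ lead from $u_j$ to $u_{j-1}$:

$$u_j,\ \ u_j+h,\ \ u_j+h-b,\ \ u_j+h-2b,\ \ u_{j-1};$$
$$u_j,\ \ u_j-b,\ \ u_j+h-b,\ \ u_j+h-2b,\ \ u_{j-1}.$$

Modulo $3b-h$, the offsets from $u_j$ are $0,h,2b-h,2b,b$. These are distinct because $h<b$.

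The *walk* of a set $I\subseteq\{1,\dots,p\}$ goes from $u_p$ to $u_0=b$. It takes the first route for $j\in I$ and the second otherwise. It visits no site twice, and the data sites it visits are exactly those of $I$.

**Blocks.** A *block* is a sequence of lots in consecutive periods, one for each site of a walk. We create:

- three blocks for each pairing equation and two for each other equation, using the walk of the support of the row;
- two *flag blocks* for each $j\in J$, each consisting of the walk of $\{j\}$ followed by one more lot, the *flag*.

Let $B=\Theta(m)$ be the number of blocks. Every data site has an odd number of lots, at least three. Give each fixed site one or two *extra lots*, outside the blocks, so that its number of lots is odd too. No site has more than $B+2$ lots.

**Levels.** Let $w\ge3B+4$ be the least integer for which

$$\hat\rho:=\frac{\bar\rho}{\omega_0qw}\le1-\bar\rho .$$

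Then $r\le1/4$. Put $n_0=(K+1)w$, $n=n_0+2|J|$ and $R=n_0+n$.

There are $R$ *levels*, numbered $1,\dots,R$, each holding one lot. The lots of site $u$ occupy an interval of levels centered at $wu$. Each remaining level receives a new lot, called a *spacer*. For $0\le u<K$, *gap* $u$ is the set of spacers with levels between $wu$ and $w(u+1)$. Each gap has at least $2B+2$ members.

The *height* $\lambda$ of a lot at site $u$ is $wu$. The height of a spacer is its level.

**Timing.** The $R$ lots with levels and the $2|J|$ flags fill periods $1,\dots,2n$. This range ends with $B$ *laps*, one per block. A lap consists of one spacer from each of the gaps $1,\dots,K-1$ in that order, then the block, then a spacer from gap $0$. Working backward from period $2n$, we append a second spacer from gap $0$ to a lap if its flag would otherwise fall in a period divisible by $q$.

The lots not used in laps come first, by nonincreasing height. They include a spacer from every gap, and periods $1,\dots,n+1$ hold the spacers of levels $R,\dots,n_0$.

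Set $T=qR$ for the proportional budget and $T=qR+q-1$ for the rounded one, so that $\Gamma_T=R$. Periods $2n+1,\dots,T$ hold the *closing lots*.

If periods $t$ and $t+1$ belong to the same block, we call $t$ an *up period* when the step is $+h$, and a *down period* otherwise. The step to a flag is a down step. All other periods are *outer*.

**Scenarios.** In period $t$, give level $\ell$ the weight $\min\{1,\max\{0,\Gamma_t-(R-\ell)\}\}$. Then average the weights over the lots of each site. Flags and closing lots have weight zero. The resulting vectors $z^t$ have three properties.

- (Z1) The weights sum to $\Gamma_t$ and are nondecreasing in $t$. For $t\le2n$ we have $\Gamma_t\le n$, so $z^t$ is supported on the first $\min\{t,n\}$ periods. Hence every $z^t$ is a scenario for period $t$.
- (Z2) A lot $\tau$ with a level has $\sum_tz^t_\tau=q\lambda_\tau-c$. Here $c=(q-1)/2$ for the proportional budget and $c=0$ for the rounded one. Indeed, the weights of level $\ell$ sum to $q\ell-c$, and each site is centered at its height.
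- (Z3) If a site has $g$ lots, then in some period each of them has weight $1/g$. Take $t=q(R+1-\ell)$, where $\ell$ is the top level of the site.

**Demands.** For $\tau\le2n$, let $X^0_\tau=R+\lambda_\tau$ for a lot with a level and $X^0_\tau=0$ for a flag. Let $e_t$ be the sum of the right-hand sides of the equation blocks that end in or before period $t$. If $t$ is an up period, add to $e_t$ the right-hand side of its own block, or $1$ for a flag block. Define

$$D_t=\bar\rho\Big(\sum_{\tau\le t}X^0_\tau-e_t\Big)-\kappa\hat\rho\langle z^t,X^0\rangle\quad(t\le2n),\qquad d_t=\bar\rho\quad(t>2n).$$

These demands are nonnegative. If lot $t$ has a level, then $d_t\ge\bar\rho(R-p-2rR)\ge0$. If it is a flag, then $e_t=e_{t-1}$ and $\Gamma_t=\Gamma_{t-1}$, so $d_t=0$.

For any plan, put $E_t=\sum_{\tau\le t}(X_\tau-X^0_\tau)$. Then

$$G_t=\bar\rho(E_t+e_t)-\kappa\hat\rho\langle z^t,X-X^0\rangle-\kappa\epsilon_t\qquad(t\le2n).\tag{5}$$

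**The map.** In $X(x)$, the lots at the data site of $j$ equal $X^0_\tau-x_j$, and the flags of $j$ equal $x_j$. All other lots up to period $2n$ equal $X^0_\tau$. The closing lots are

$$X_t=1+\kappa r\langle z^t-z^{t-1},X\rangle.\tag{6}$$

The right-hand side involves only lots with levels. The map is therefore affine, and it is injective. On $\mathcal P$, the lots with levels lie in $[R,2R]$ and the closing lots lie in $[1,R]$. This gives the properties in (b), so it remains to prove (a).

#### 3.4.2. Proof of Theorem 3.3

*Step 1: multipliers.* For $\tau>n$, put $\psi_\tau=(\lambda_\tau-c/q)/w$ if lot $\tau$ has a level, and $\psi_\tau=0$ otherwise. With $\psi_{T+1}=0$, define

$$\sigma_t=\psi_{t+1}-\psi_t\qquad(t>n).$$

Then $\sigma_t=0$ for $t>2n$. By (Z1), a lot $\tau>n$ has positive weight only in those periods. By (Z2) and the choice of $\hat\rho$,

$$r\sum_{t\ge\tau}\omega(\sigma_t)z^t_\tau=\psi_\tau=-\sum_{t\ge\tau}\sigma_t .$$

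Thus (3) holds for $\tau>n$.

We have $\sigma_t=h$ in up periods and $\sigma_t=-b$ in down periods. For the step to a flag, this uses $c=0$ and $u_0=b$. In an outer period $t>n$ there are three cases:

- A step from gap $K-1$ to the start of a block has $\sigma_t\in(-h,0)$.
- A step from site $b$ to gap $0$ has $\sigma_t\in[-b+1/w,0)$.
- Every other step has $|\sigma_t|\le2$.

For $\tau=n,n-1,\dots,1$, the difference between equations (3) for $\tau$ and for $\tau+1$ reads

$$\sigma_\tau=-r\sum_{t\ge\tau}\omega(\sigma_t)\,(z^t_\tau-z^t_{\tau+1}).$$

The differences of weights are nonnegative and sum to $q$, by (Z2). With the later multipliers fixed, the right-hand side is a continuous function of $\sigma_\tau\in[-b,h]$ with values in $[-b/(\omega_0w),0]$. It has a fixed point, which we take as $\sigma_\tau$.

Now (3) holds for every $\tau$. Moreover, $\sigma_t\in[-b+1/w,\,h-1/w]$ in every outer period.

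*Step 2: each $X(x)$ with $x\in\mathcal P$ is optimal.* In this plan, lots of greater height are at least as large, and the lots of each site are equal. Flags and closing lots are no larger than any lot with a level. Hence $z^t$ attains $N_t$, so $\epsilon_t=0$.

The first $n$ lots agree with $X^0$, so (5) gives $G_t=\bar\rho(E_t+e_t)$ for $t\le2n$. This vanishes in outer periods, because $Ax=a$ and the flags of $j$ equal $x_j$.

Inside a block, let $\Sigma$ be the sum of the variables whose data sites have been visited so far. In a down period, $G_t=-\bar\rho\Sigma\le0$. In an up period, $G_t=\bar\rho(a_i-\Sigma)\ge0$, with $1$ in place of $a_i$ for a flag block. For $t>2n$, equation (6) gives $G_t=G_{t-1}=0$.

All terms on the right of (4) vanish. The plan therefore has cost $C_0$, which is the minimum.

*Step 3: there are no other optimal plans.* We prove a stable version, which Section 4 will use. Let $X$ be any plan and let $\xi=\sum_tH_t-C_0$. Write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an additive error $T^{O(1)}\xi$.

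By (4), $\epsilon_t\approx0$ in every period. Also $G_t\approx0$ in outer periods, $G_t\gtrsim0$ in up periods and $G_t\lesssim0$ in down periods.

For $t\le2n$, the quantity $\langle z^t,X-X^0\rangle$ is a convex combination of $E_0=0,E_1,\dots,E_n$. Periods $t\le n$ are outer and have $e_t=0$. Hence (5) gives

$$\max_{t\le n}|E_t|\lesssim\kappa r\max_{t\le n}|E_t|.$$

Since $\kappa r\le1/4$, this maximum is $\approx0$. It follows that $G_t\approx\bar\rho(E_t+e_t)$ for all $t\le2n$. Comparing consecutive outer periods shows that $X_\tau\approx X^0_\tau$ for every lot $\tau\le 2n$ outside the blocks.

Consider a site with $g$ lots and the period $t$ given by (Z3). Moving the whole weight of the site to its largest lot gives another scenario. The largest lot therefore exceeds the mean of the site by at most $\epsilon_t/\hat\rho$. So any two lots of the site differ by at most $g\epsilon_t/\hat\rho\approx0$.

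Each fixed site has an extra lot outside the blocks, so all its lots satisfy $X_\tau\approx X^0_\tau$. Define $x_j=X^0_\tau-X_\tau$ using any lot $\tau$ at the data site of $j$. Comparing the outer periods just before and at the end of each block gives $Ax\approx a$. It also shows that the flags of $j$ are $\approx x_j$.

In a block of a pairing equation, let $j$ be the variable visited first. The down period at its data site gives $x_j\gtrsim0$. The up period just before the second data site gives $x_j\lesssim1$, so $x_{j'}\gtrsim0$. Finally, $G_t\approx G_{t-1}\approx0$ for $t>2n$, so (6) holds up to the same kind of error.

For an optimal plan, $\xi=0$ and all these relations are exact. Thus $x\in\mathcal P$ and $X=X(x)$. □

The construction uses only $A$ and $a$, and no point of $\mathcal P$. Such a point can be read from any optimal plan.

### 3.5. Fixed-charge programs and the non-stationary problem

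In Theorem 3.3 the optimal cost is large, which hides differences in setup costs. With non-stationary data, this common cost can be removed and the horizon made linear in $\nu$.

**Theorem 3.4.** *Fix a rational $\gamma\in(0,1)$, either budget rule, and a rational $\bar\rho\in(0,3/4]$. Let a standard system $\mathcal P$ and rational charges $c_j\ge0$ be given. One can construct in polynomial time an instance with $T=O(\nu)$, nominal yield $\bar\rho$, deviations $\hat\rho_t\le\bar\rho/3$ and distinguished periods $\tau_1,\dots,\tau_p$, with the following properties.*

*(a) Period $\tau_j$ has setup cost $c_j$, and all other setups are free. For some constants $\alpha_j>0$, the map $x_j=\alpha_jX_{\tau_j}$ sends the plans with zero production, holding and backorder cost onto $\mathcal P$.*

*(b) The optimal cost is $\min_{x\in\mathcal P}\sum_{j:x_j>0}c_j$. Any plan can be converted in polynomial time into a point of $\mathcal P$ whose total charge is at most the cost of the plan.*

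*Proof.* See Appendix A. □

## 4. Results and discussions

### 4.1. Complexity with stationary costs

**Corollary 4.1.** *Fix $h,b,\bar\rho,q$ as in Theorem 3.3, with $v_t=0$ and $\Gamma_t=\lfloor t/q\rfloor$. Problem (1) is strongly NP-hard when the input consists of the demands, a stationary deviation and a stationary setup cost.*

*Proof.* Let $(V,\mathcal E)$ be a graph with minimum vertex cover size $k$. Take paired variables $x_u$ for $u\in V$ and $y_{uv}$ for $uv\in\mathcal E$, with the equations $x_u+x_v+y_{uv}=2$. Apply Theorem 3.3 with $J$ indexing the variables $x_u$, and add a setup cost $s$.

A minimum cover gives a plan of cost $C_0+s(T-2|V|+2k)$. Every optimal plan therefore has $\xi\le sT$. Take $s=T^{-c'}$, with the constant $c'$ large enough that all errors in Step 3 are below $1/10$.

Every lot other than a flag is then positive. Each edge satisfies $x_u+x_v\ge7/10$, so one of its endpoints has both flags positive. The plan thus has at least $T-2|V|+2k$ setups. Since $\sum_tH_t\ge C_0$, the optimal cost is exactly $C_0+s(T-2|V|+2k)$.

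All data have polynomially bounded numerators and a polynomially bounded common denominator. The same holds for $C_0$, which can be computed as $\sum_tH_t$ at the plan given by $x_u=1$, $y_{uv}=0$. □

The budget is the cause of this hardness. For $\Gamma_t=0$ or $\Gamma_t=t$, the function $N_t$ is linear, and (2) reduces the stationary problem to that of Zangwill (1969).

### 4.2. Approximability of the general model

**Theorem 4.2.** *Problem (1) has a polynomial-time $T$-approximation. For every $\varepsilon>0$, every rational $\gamma\in(0,1)$ and either budget rule, it is NP-hard to approximate within $T^{1-\varepsilon}$. This holds with a constant nominal yield $\bar\rho$ and $\hat\rho_t\le\bar\rho/3$, when costs and deviations may vary over time.*

*Proof.* For each threshold $s\in\{0,s_1,\dots,s_T\}$, forbid production in the periods with $s_t>s$. Minimize the costs other than setups by linear programming, and return the best of these plans. When $s$ is the largest setup cost paid by an optimal plan, the result costs at most $T$ times the optimum.

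Appendix B shows that the fixed-charge problem over standard systems is NP-hard to approximate within $\nu^{1-\varepsilon}$ for every $\varepsilon>0$. Theorem 3.4 preserves approximation factors and has $T=O(\nu)$. □

The lower bound also holds when one scenario must serve the whole horizon; see the end of Appendix A. Its instances contain two periods in which surplus is penalized and shortage is not. Under the proportional budget, some such asymmetry is necessary.

**Proposition 4.3.** *Suppose that $\Gamma_t\ge\gamma t$, $h_t\le\eta b_t$ and $\bar\rho_t\le\zeta(\bar\rho_t-\hat\rho_t)$ for all $t$. Then problem (1) can be approximated in polynomial time within $1+\zeta(1+\eta)/\gamma$.*

*Proof.* Put $Q_t=\sum_{\tau\le t}(\bar\rho_\tau-\hat\rho_\tau)X_\tau$ and $W_t=\sum_{\tau\le t}\hat\rho_\tau X_\tau$. Replace $H_t$ by its upper bound

$$2h_tW_t+h_t(Q_t-D_t)^++b_t(D_t-Q_t)^+.$$

The result is a deterministic lot-sizing problem with backorders, which we solve exactly.

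Let $X$ be optimal for (1), and set $X'_t=\bar\rho_tX_t/(\bar\rho_t-\hat\rho_t)\le\zeta X_t$. Then $Q_t(X')=S_t(X)$, so the last two terms at $X'$ sum to at most $H_t(X)$. We also have $N_t\ge\gamma W_t$ and $H_t\ge2h_tN_t/(1+\eta)$. The first term at $X'$ is therefore at most $\zeta(1+\eta)H_t(X)/\gamma$. Setups do not change, and production costs grow by a factor of at most $\zeta$. □

### 4.3. Size of convex hull formulations

Let $\mathcal F$ be the convex hull of the triples $(X,Y,H)$ with $Y\in\{0,1\}^T$, $0\le X_t\le M_tY_t$ and $H_t\ge H_t(X)$.

**Corollary 4.4.** *There are instances, under either budget rule, for which every linear extended formulation of $\mathcal F$ has $2^{\Omega(T/\log T)}$ inequalities. Under the budget $\lfloor t/q\rfloor$, there are instances with stationary costs and yield parameters that require $2^{\Omega(\sqrt T/\log T)}$ inequalities.*

*Proof.* Göös et al. (2018, Theorem 1 and the remark following it) give bounded-degree graphs on $k$ vertices whose independent set polytopes require extended formulations of size $2^{\Omega(k/\log k)}$. Encode such a graph with paired variables and the equations $x_u+x_v+y_{uv}=1$.

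Apply Theorem 3.4, which gives $T=O(k)$. For the stationary case, apply Theorem 3.3 with $J=\{1,\dots,p\}$, which gives $T=O(k^2)$. In both cases, each variable $x_j$ is a positive multiple of the lot in some period $\tau_j$.

Consider the face of $\mathcal F$ on which $\sum_t(v_tX_t+H_t)$ is minimal. The inequalities $Y_{\tau_u}+Y_{\tau_{u'}}\ge1$ are valid on it, because $x_u+x_{u'}=1$. On the subface where they are all tight, points with binary $Y$ have $x_u=Y_{\tau_u}$. This subface projects onto the independent set polytope. Taking faces and projections does not increase the size of an extended formulation. □

## 5. Conclusion

Under a budget, the worst case selects the lots with the largest possible deviations. This orders the lots by size as well as by time, and the two orders together can encode any nonempty rational polytope. Neither the closed-form policy nor the polynomial dynamic program for the box set can therefore be expected to extend to the budgeted model in general.

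Two cases remain open. Our stationary instances have a deviation that decreases with the size of the encoded system, and we do not know whether universality holds for a fixed deviation. Our hardness proof for a stationary setup cost uses the rounded budget, and we do not know whether it extends to the proportional one.

## Appendices

Notation for each construction is local to its appendix.

### Appendix A. Proof of Theorem 3.4

**Lots.** Each variable $j$ has a *group* of lots. Row $i$ has a block containing one lot of group $j$ for each $A_{ij}=1$. Each variable $j$ also has a block containing a *flag* and one lot of group $j'$. There are $B=m+p$ blocks and $n=\nu+2p$ such *data lots*. Group $j$ has $g_j\ge2$ lots. Put $o_j=g_1+\dots+g_{j-1}$.

Let $t_0=\lceil(n+1)/\gamma\rceil$. Place the blocks consecutively in periods $t_0-n+1,\dots,t_0$, and let $\tau_j$ be the period of the flag of $j$. Periods $t_0+1,\dots,T-1$ hold *large lots*. All other periods, including $T$, are *idle*.

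Let $\Gamma'_t$ be $\Gamma_t$ minus the number of large lots up to period $t$. We have $\Gamma_{t_0}\ge n+1$, and the budget increments lie in $[0,1]$. So in each period up to $t_0+1$, the budget covers all data and large lots placed so far.

While large lots are being placed, $\Gamma'_t$ decreases by between $0$ and $1$ per period. Let $t(j)$ be the first period after $t_0$ with $\Gamma'_t<o_j+g_j$, and set $T=t(1)+1$. Then

$$o_j<\Gamma'_{t(j)}<o_j+g_j,\qquad t_0+1<t(p)<\dots<t(1),\qquad T=O(n).$$

**Tests.** A *lower test* in period $t$ is the inequality $S_t-N_t\ge D_t$. An *upper test* is $S_t+N_t\le D_t$. We use the following tests and weights $\mu_t$.

| Period | Test | Weight |
|---|---|---|
| end of each block | lower | $1/B$ |
| $t_0+1$ | upper | $p-1$ |
| $t(j)$, $j\ge2$ | lower | $1$ |
| $t(1)$ | lower | $p+1$ |
| $T$ | upper | $p$ |

For a penalty $\Omega$ chosen below, set $b_t=\Omega$ at lower tests, $h_t=\Omega$ at upper tests and $v_t=\Omega$ in idle periods. All other production, holding and backorder costs are zero. Idle periods have $\hat\rho_t=\bar\rho/3$.

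At tests up to period $t_0+1$, let $z^t$ give weight $1$ to all data and large lots placed so far. At later tests, it gives weight $1$ to the large lots placed so far and weight $\min\{1,\max\{0,(\Gamma'_t-o_j)/g_j\}\}$ to each lot of group $j$. All other weights are zero. At these later tests the weights sum to $\Gamma_t$.

Write $f_\tau=(\bar\rho-\hat\rho_\tau)X_\tau$ and $y_\tau=\hat\rho_\tau X_\tau$. Replacing $N_t$ by $\langle z^t,y\rangle$ gives the *linear slacks* of the lower and upper tests, respectively:

$$\sum_{\tau\le t}\big(f_\tau+(1-z^t_\tau)y_\tau\big)-D_t,\qquad D_t-\sum_{\tau\le t}\big(f_\tau+(1+z^t_\tau)y_\tau\big).$$

Each linear slack exceeds the true slack by $N_t-\langle z^t,y\rangle\ge0$.

**Deviations.** In the $\mu$-weighted sum of the linear slacks, a non-idle lot contributes $\pi_\tau f_\tau-\varphi_\tau y_\tau$. For $\tau\le t_0+1$,

$$\pi_\tau=1+\frac{\#\{\text{blocks ending in or after }\tau\}}{B},\qquad \varphi_\tau=p-2+pz^T_\tau+\sum_j\mu_{t(j)}z^{t(j)}_\tau .$$

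For the later large lots, $\pi_\tau=\sum_{t(j)\ge\tau}\mu_{t(j)}-p\in[1,p]$ and $\varphi_\tau=2p$. In all cases, $\theta_\tau=\pi_\tau/\varphi_\tau$ lies in $[1/(4p),1/2]$.

Set $\hat\rho_\tau=\bar\rho\theta_\tau/(1+\theta_\tau)\le\bar\rho/3$. Then $y_\tau=\theta_\tau f_\tau$, so all these contributions vanish. Call $\pi_\tau f_\tau=\varphi_\tau y_\tau$ the *load* of a data lot. The coefficient $\pi$ is constant on each block, and $\varphi$ is constant on each group. Let $\varphi_{(j)}$ be its value on group $j$, and put $\beta_j=\varphi_{(j)}(p+1-j)$.

**Demands.** The *target* of the block of row $i$ is $a_i+\sum_jA_{ij}\beta_j$. The target of the flag block of $j$ is $1+\beta_{j'}$. At the end of each block, the demand is its target divided by its value of $\pi$.

Put $V=n(p+1)$. In periods $t_0+1,t(p),\dots,t(1)$, the demand is $\Delta=2V+4p(p+1)T$. All other demands before $T$ are zero. Choose $D_T$ so that

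$$\sum_{\text{lower tests}}\mu_tD_t=\sum_{\text{upper tests}}\mu_tD_t .$$

Then, for every plan without idle production, the weighted sum of the linear slacks is zero.

**From points to plans.** Let $x\in\mathcal P$. Give each lot of group $j$ the load $\beta_j+x_j$, and give the flag of $j$ the load $x_j$. The linear slacks at the block ends vanish. The lots of group $j$ have $y\in[p+1-j,\,p+2-j]$, and the flags have $y\le1$. The values $y$ of the data lots thus sum to at most $V$.

Choose the first large lot so that the linear slack at $t_0+1$ vanishes. It satisfies $f+2y\ge\Delta-2V$. Next, for $j=p,\dots,1$, choose equal values $f$ for the large lots after the previous test and up to $t(j)$, so that the linear slack at $t(j)$ vanishes. These values sum to at least $\Delta-V$. Since $\theta_\tau\ge1/(4p)$, every large lot has $y\ge p+1$.

By decreasing $y$, the lots are now ordered as large lots, groups $1,\dots,p$, and flags. So $z^t$ attains $N_t$ at each test. The last linear slack vanishes because the weighted sum is zero. Thus every test holds with equality. As $\mathcal P$ is nonempty, this also shows that $D_T=S_T+N_T\ge D_{T-1}$, so $d_T\ge0$.

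**From plans to points.** Suppose that a plan has no idle production and passes all tests. Its linear slacks are nonnegative and have weighted sum zero. They all vanish, and $z^t$ attains $N_t$ at each test.

At $t(j)$, the lots of group $j$ have weights strictly between $0$ and $1$. They therefore have equal values $y$, and hence a common load, which we write as $\beta_j+x_j$. The tests at the block ends say that the total load of each block equals its target. This gives $Ax=a$ and shows that the flag of $j$ has load $1-x_{j'}=x_j$. Loads are nonnegative, so $x\in\mathcal P$. This proves (a), with $\alpha_j=\varphi_{\tau_j}\hat\rho_{\tau_j}$.

**The penalty.** Fix a set of flags that may be positive. Consider the minimum of idle production plus the largest violation of a test. This is a linear program whose constraints each have polynomial size and do not involve $\Omega$. Its value is either zero or at least some computable $\delta=2^{-\mathrm{poly}}$, independent of the chosen set (Schrijver, 1986, Chapter 10).

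Take $\Omega>\sum_jc_j/\delta$. If a plan costs at most $\sum_jc_j$, the program for its set of positive flags has value zero. By (a), $\mathcal P$ then has a point supported on that set, and linear programming finds one. If the plan costs more, any point of $\mathcal P$ will do. Together with (a), this proves (b). □

**One scenario for the whole horizon.** Suppose instead that the total holding and backorder cost is maximized over $Z\in[-1,1]^T$ subject to $\sum_{\tau\le t}|Z_\tau|\le\Gamma_t$ for all $t$. Use the same construction with $z^T:=z^{T-1}$.

Each $z^t$ satisfies all these budget constraints, since $\Gamma'_t$ is nonincreasing from $t_0$ to $T-1$. Shifting weight within a group preserves this property. For a plan with $X_T=0$, the worst deviation is at most $N_t$ in each period $t<T$, and at most $N_{T-1}$ in period $T$. Both directions of the proof and the penalty argument therefore apply unchanged.

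### Appendix B. The gap used in Theorem 4.2

**Proposition B.1.** *For every $\varepsilon>0$, minimizing $\sum_{j:x_j>0}c_j$ over a standard system, with $c_j\in\{0,1\}$, is NP-hard to approximate within $\nu^{1-\varepsilon}$.*

We use Theorem 3.3 of Guruswami et al. (2009). Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_Q$. For a polynomial $f$ of degree less than $N$ and $y\in\mathbb F_Q$, put

$$\Psi_y(f)=\big((f^{H^i}\bmod E)(y)\big)_{i=0}^{k-1}.$$

Then every set $L$ of at most $H^k$ such polynomials satisfies

$$\sum_y|\Psi_y(L)|\ge\big(Q-(N-1)(H-1)k\big)|L|.$$

*Proof.* Take a 3-CNF formula in $N$ variables without repeated clauses, and integer constants $k,r\ge2$. Let $g$ be the power of two in $[2Nk,4Nk)$. Put $H=g^k$, $Q=g^{k+1}$ and $K=g^{k^2}$. Identify an assignment $w\in\mathbb F_2^N$ with the polynomial having coefficients $w$.

We use three families of $\mathbb F_2$-linear maps on assignments.

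- The first consists of the projections onto the variables of each clause.
- The second consists of the evaluations at the points of a field of characteristic two and order in $[NK^2,2NK^2)$. On any set of fewer than $K$ assignments, one of these maps is injective.
- The third consists of the maps $\Psi_y$. They are linear because $H$ is a power of two. On any set of at least $K$ assignments, one of them takes at least $K/2$ values.

For each of these maps $f$ and each $0\le i\le N$, define the *register* $f^i(w)=f(w_1,\dots,w_i,0,\dots,0)$. The bits $w_i$ are registers too. Call the registers $\Psi_y^i$ *special*. There are fewer than $g^{k+2}$ of them, each with at most $g^{k^2+k}$ values.

A *scope* is the union of at most $r$ special registers and at most six arbitrary registers. A *label* of a scope is a tuple of values that its registers take on some $w\in\mathbb F_2^N$. We exclude tuples that give a falsifying value to a clause register $f^N$. Labels can be listed by linear algebra.

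Introduce a variable $x_{I,u}\ge0$ of charge $1$ for each scope $I$ and label $u$. Require $x_\emptyset=1$. Whenever $I'$ is $I$ with one register removed and $u'$ is a label of $I'$, require

$$\sum_{u\text{ extends }u'}x_{I,u}=x_{I',u'} .$$

All variables lie in $[0,1]$. Adding complements of charge $0$ puts the system in standard form. For large $N$, there are at most $Zg^{(k+2)r}$ scopes, and $\nu\le Zg^{(k^2+2k+2)r}$. Here $Z=g^{c(k)}$, with an exponent independent of $r$.

A satisfying assignment gives a solution with one positive charged variable per scope. If the system is infeasible, the formula is therefore unsatisfiable, and linear programming detects this. Suppose now that the system is feasible but the formula is unsatisfiable, and fix a solution $x$.

*Claim.* Let $I_0$ consist of fewer than $r$ special registers, and let $x_{I_0,u_0}>0$. Then some special register extends $u_0$ in at least $K/2$ ways with positive variables.

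For a set $J$ of at most six registers, let $\Sigma_J$ consist of the restrictions to $J$ of the labels $u$ of $I_0\cup J$ that extend $u_0$ and have $x_{I_0\cup J,u}>0$. These sets are nonempty. By the equations, $\Sigma_J$ projects onto $\Sigma_{J'}$ whenever $J'\subseteq J$.

We construct sets $L_i$ of assignments supported on the first $i$ coordinates such that, for any two maps $f,f'$ of the three families,

$$\Sigma_{\{f^i,f'^i\}}=\{(f(w),f'(w)):w\in L_i\}.\tag{7}$$

Start with $L_0=\{0\}$. If $i<N$ and $|L_i|<K$, choose an evaluation map $e$ that is injective on $L_i$. With $\mathbf 1_{i+1}$ denoting a unit vector, put

$$L_{i+1}=\{w+\beta\mathbf 1_{i+1}:\ w\in L_i,\ (e(w),\beta)\in\Sigma_{\{e^i,w_{i+1}\}}\}.$$

Take $J=\{e^i,f^i,f'^i,w_{i+1},f^{i+1},f'^{i+1}\}$ and a tuple in $\Sigma_J$. By (7) and injectivity, its first three entries are $e(w),f(w),f'(w)$ for a unique $w\in L_i$. Its fourth entry $\beta$ gives a point $\tilde w=w+\beta\mathbf 1_{i+1}$ of $L_{i+1}$. By linearity, its last two entries are $f(\tilde w)$ and $f'(\tilde w)$. Conversely, every point of $L_{i+1}$ arises in this way, since $\Sigma_J$ projects onto $\Sigma_{\{e^i,w_{i+1}\}}$. Thus (7) holds for $i+1$.

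If the construction reached $L_N$, this set would be nonempty, and by (7) its members would satisfy every clause. So $|L_i|\ge K$ for some $i$. Some register $\Psi^i_y$ then takes at least $K/2$ values by (7), which proves the claim.

Apply the claim $r$ times, starting from the empty scope. This gives a tree with at least $(K/2)^r\ge g^{(k^2-1)r}$ leaves. The leaves are distinct positive variables, because two branches give different values to the register at which they separate.

The ratio between the unsatisfiable and satisfiable cases is therefore at least $g^{(k^2-k-3)r}/Z$. Choose $k$ with

$$\frac{k^2-k-3}{k^2+2k+2}>1-\frac\varepsilon2,$$

and then choose $r$ large enough. The ratio exceeds $\nu^{1-\varepsilon}$, and the reduction runs in polynomial time. □
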